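# Counting local minima of the empirical risk: The exact rate and the cost of Hessian outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical risks that depend on a parameter $\Theta\in\mathbb R^{d\times k}$ through the projections $\Theta^{\mathsf T}x_i$ of $n$ Gaussian vectors, with $n/d\to\alpha$ and $k$ fixed. Asgari, Montanari and Saeed bounded from above the exponential growth rate of the expected number of local minima with prescribed empirical distributions.

We determine this rate. The exact rate function is theirs plus the large deviation cost of removing the negative outlier eigenvalues of the Hessian. The new upper bound holds for every $\alpha$. The matching lower bound holds under a nondegeneracy condition for all $\alpha$ outside a countable set, and it covers marginally stable minima. The extra cost vanishes exactly when there are no negative outliers. For $k=1$ with ridge regularization we compute it in closed form, and we show that it can change the sign of the rate.

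## 1 Introduction

When the sample size is comparable to the number of parameters, a non-convex empirical risk can have exponentially many local minima. The Kac–Rice formula gives access to their expected number, which in turn tells us where minima cannot lie.

For multi-index models, Asgari, Montanari and Saeed [AMS25, Theorem 1] bounded this expected number in terms of a rate function $\Phi_{\rm gen}$. They left the lower bound open, and predicted that their bound is sharp when the Hessian, conditioned on criticality, has no negative outliers.

Their argument uses positivity of the Hessian only through its limiting spectral distribution. It therefore does not distinguish minima from saddles of bounded index. Conditioning on criticality perturbs the Hessian by a matrix of bounded rank, which may push a few eigenvalues below zero. The probability that this does not happen can be exponentially small in $n$, so it contributes to the rate. We compute this contribution and prove that it is the only missing term.

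### 1.1 Setting

Let $x_1,\dots,x_n$ be i.i.d. $\mathsf N(0,I_d)$, let $\Theta_0\in\mathbb R^{d\times k_0}$ be deterministic, and let $w_i\in\mathbb R$ be noise variables. Put $p=k+k_0$ and $\bar\Theta=[\Theta,\Theta_0]$. Write $\bar t_j=(t_j,t_{0j})$ for the rows of $\sqrt d\,\bar\Theta$, and $\bar v_i=(v_i,v_{0i})=\bar\Theta^{\mathsf T}x_i$. The empirical risk is
$$
\hat R_n(\Theta)=\frac1n\sum_{i=1}^n\ell(\bar v_i,w_i)+\frac1d\sum_{j=1}^d\rho(t_j).
$$
We describe $\Theta$ by the pair $\hat\xi=(\hat\mu,\hat\nu)$, where $\hat\mu=d^{-1}\sum_j\delta_{\bar t_j}$ and $\hat\nu=n^{-1}\sum_i\delta_{(\bar v_i,w_i)}$. When $\rho=0$, any invertible covariance reduces to this case by whitening.

### 1.2 Summary of approach and results

Informally, we prove that
$$
\mathbb E\,\#\{\text{local minima with }\hat\xi\approx\xi\}=\exp\{-n[\Phi_{\rm gen}(\xi)+J(\xi)]+o(n)\}.
$$
To identify $J$, we group samples and coordinates by their curvature and rotate within each group. This brings the data matrix to a block tridiagonal form with independent blocks. Then $J$ is the smallest large deviation cost of a sequence of blocks for which the Hessian is positive semidefinite.

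The lower bound must also handle minima whose Hessian spectrum touches zero. We show that deleting a small fraction of the coordinates opens a spectral gap. This perturbs $\alpha$, which is the reason for the countable exceptional set.

**Summary of main results:**

1. We prove matching upper and lower bounds for arbitrary fixed $k,k_0$, with no convexity assumption on $\ell$ or $\rho$ (Theorem 1).
2. We show that $J=0$ if and only if the conditioned Hessian has no negative outlier. This gives the prediction of [AMS25] and its converse (Theorem 2).
3. For $k=1$ and ridge regularization, we express $J$ as a one-dimensional integral (Theorem 3).
4. We give an example with $\Phi_{\rm gen}<0<\Phi_{\rm gen}+J<\infty$ (Proposition 2).

### 1.3 Related work

The Kac–Rice analysis of high-dimensional landscapes was developed in [Fyo04, ABC13]. Maillard, Ben Arous and Biroli [MBB20] extended it to critical points of generalized linear models. Conditioning on the projections $\bar v_i$, as we do here, is due to [MBB20, AMS25].

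Two later papers are closest to ours, and both take $k=1$. Montanari and Saeed [MS26a] reduce the upper bound of [AMS25] to a finite-dimensional problem and deduce trivialization results. Maillard, Bonnaire and Biroli [MBB26] work on the sphere, at the level of rigor of theoretical physics. They sharpen the bound by requiring that the signal is not a descent direction, and they locate the outlier transition. Their formula for minima remains an upper bound. The bulk spectrum for general $k$ is studied in [MS26b].

Outlier costs are known for some Gaussian landscapes. The count of local maxima in the spiked tensor model [BMMN19] uses Maïda's large deviation principle [Mai07]. Related principles hold for a deformed GOE with one outlier [BG24], for generalized sample covariance matrices [HM23], and for Kronecker matrices [GHR25]. Our Hessian is a block Wishart matrix with indefinite weights, a block diagonal shift and several spikes.

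We borrow several tools. Tridiagonal models are classical [DE02], and their use for large deviations follows [GNR16]. Discretization by monotonicity appears in [BG24]. Determinants are treated by concentration, as in [GZ00, BBM22]. We also use the IMS localization formula [CFKS87].

### Notations

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. If $A$ has full column rank, then $A^+=(A^{\mathsf T}A)^{-1}A^{\mathsf T}$ and $\Pi_A=I-AA^+$. A family $W=(W_i)_{i\le n}$ of $k\times k$ matrices acts on $\mathbb R^{n\times k}$ row by row. Other matrices act by left multiplication.

Throughout, $G$ has i.i.d. $\mathsf N(0,1/n)$ entries and dimensions $O(n)$. For every $K$ there is $C$ such that $\mathbb P(\|G\|>C)\le e^{-Kn}$. Events are *negligible* if, for every $K$, their probability is eventually below $e^{-Kn}$. We will use the entropy inequality
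$$
\mathbb P(E)\ge\exp\{-(\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2)/\mathbb P'(E)\}.\tag{1}
$$

## 2 Main results I: General losses and regularizers

### 2.1 Definitions

**Pairs and configurations.** Let $\mathbb P_w$ be the law of the noise and $\mu_0$ the limiting law of the $t_{0j}$. A *pair* $\xi=(\mu,\nu)$ consists of laws with finite second moments on $\mathbb R^p$ and on $\mathbb R^p\times\operatorname{supp}\mathbb P_w$. With derivatives of $\ell$ taken in $v$, set
$$
W=\nabla^2\ell,\qquad D=\nabla^2\rho,\qquad \phi=(\bar v,\nabla\ell),\qquad\psi=(\bar t,\nabla\rho),
$$
$$
R=\mathbb E_\mu[\bar t\bar t^{\mathsf T}],\qquad Q=\mathbb E_\nu[\nabla\ell\nabla\ell^{\mathsf T}],\qquad g=\mathbb E_\nu[\bar v\nabla\ell^{\mathsf T}]+\mathbb E_\mu[\bar t\nabla\rho^{\mathsf T}].
$$
Let $m_3=\mathbb E_\nu|\bar v|^3+\mathbb E_\mu|t|^3$, and define a quadratic form on $\mathbb R^{p\times k}$ by
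$$
M_0(A)=\mathbb E_\nu[\bar v^{\mathsf T}AWA^{\mathsf T}\bar v]+\mathbb E_\mu[\bar t^{\mathsf T}ADA^{\mathsf T}\bar t].
$$
A pair is *regular* if
$$
M_0\succ0\qquad\text{and}\qquad\alpha\,\nu(\det W\ne0)>\mu(\det D=0).\tag{2}
$$
Regular pairs form an open set for the Wasserstein distance $\mathcal W_2$. A set of pairs is *tame* if $\|R^{-1}\|$, $\|Q^{-1}\|$, $\mathbb E_\mu|t|^2$ and $\mathbb E_\nu|\bar v|^2$ are bounded on it.

A *configuration* is a point $z=((t_j),(\bar v_i))\in\mathbb R^{dk+np}$. It determines a pair $\hat\xi(z)$, and hence $g(z)$. At the configuration of $\Theta$ we have $g(z)=\bar\Theta^{\mathsf T}\nabla\hat R_n(\Theta)$.

**The count.** Fix $a_n=e^{-o(n)}$ with $a_n\le1/n$, and let $\partial g$ be the Jacobian of $z\mapsto g(z)$. Define
$$
Z_n(\mathcal F)=\#\{\Theta:\ \nabla\hat R_n=0,\ \nabla^2\hat R_n\succeq0,\ \hat\xi\in\mathcal F,\ R\succ0,\ Q\succ0,\ \sigma_{\min}(\partial g)\ge a_n\}.
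$$
The last condition is the transversality condition of [AMS25]. It holds automatically near any pair with $M_0\succ0$; see Appendix B.2.

**States.** Second moments can escape to infinity under weak convergence, so we keep track of them separately. Let $\mathbb W$ and $\mathbb D$ be the closures of the ranges of $W$ (with $w\in\operatorname{supp}\mathbb P_w$) and of $D$. A pair defines matrix-valued measures on these compact sets:
$$
\mathsf M_{\mathbb W}(c)=\mathbb E_\nu[\phi\phi^{\mathsf T};W\in c],\qquad\mathsf M_{\mathbb D}(c)=\mathbb E_\mu[\psi\psi^{\mathsf T};D\in c].
$$
A *state* is a weak limit of quadruples $(\mu,\nu,\mathsf M_{\mathbb W},\mathsf M_{\mathbb D})$ arising from pairs. For a state, second moments of $\phi$ and $\psi$ are read off from the total masses of $\mathsf M_{\mathbb W}$ and $\mathsf M_{\mathbb D}$. Convergence of pairs in $\mathcal W_2$ implies convergence as states.

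Let $\overline{\mathcal F}$ be the set of states that are limits of sequences in $\mathcal F$ whose $t_0$- and $w$-marginals converge in $\mathcal W_2$ to $\mu_0$ and $\mathbb P_w$. Let $\mathscr V$ be the set of states with these two marginals and with $R\succ0$, $Q\succ0$, $g=0$.

**The bulk rate.** Let $\mu_\star$ be the limiting spectral law of $G^{\mathsf T}WG+D$ on $\mathbb R^{d\times k}$, when the empirical laws of $(W_i)$ and $(D_j)$ converge to the laws of $W$ and $D$ under $\xi$ (Lemma 3). Put
$$
\Lambda=\frac k\alpha\int\log\zeta\ \mu_\star(d\zeta),\qquad \mathsf h=h_\nu(\bar v\mid w)+\frac1\alpha h_\mu(t\mid t_0).
$$
Here $h$ is conditional differential entropy, and $\Lambda=-\infty$ if $\mu_\star$ charges $(-\infty,0]$. Also put
$$
\begin{aligned}
\mathcal E={}&\frac12\log\det(2\pi R)+\frac12\operatorname{Tr}\big(R^{-1}\mathbb E_\nu[\bar v\bar v^{\mathsf T}]\big)+\frac1{2\alpha}\log\det\frac{2\pi Q}\alpha\\
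&+\frac12\operatorname{Tr}\Big(Q^{-1}\big(\mathbb E_\mu[\nabla\rho\nabla\rho^{\mathsf T}]-\mathbb E_\mu[\nabla\rho\,\bar t^{\mathsf T}]R^{-1}\mathbb E_\mu[\bar t\,\nabla\rho^{\mathsf T}]\big)\Big).
\end{aligned}
$$
Set $\Phi_{\rm gen}=\mathcal E-\mathsf h-\Lambda$ on $\mathscr V$. Rewriting the entropies as divergences from Gaussian laws gives the functional of [AMS25]; see also Remark 1.

**The conditioned Hessian.** Given a configuration, let $[\mathsf V,\mathsf L]$ have rows $\phi_i/\sqrt n$ and let $[\mathsf T,\mathsf P]$ have rows $\psi_j/\sqrt d$, where $\mathsf V$ and $\mathsf T$ have $p$ columns. Define
$$
\Gamma=\mathsf V\mathsf T^+-(\mathsf P\mathsf L^+)^{\mathsf T}\Pi_{\mathsf T}+\Pi_{\mathsf L}G\,\Pi_{\mathsf T},\qquad H_z=\Gamma^{\mathsf T}W\Gamma+D.\tag{3}
$$
This is the Hessian conditioned on $z$ and on criticality (Lemma 1).

A sequence $z_n$ is *adapted* to a pair $\xi$ if $\hat\xi(z_n)\to\xi$ in $\mathcal W_2$, and all $W_i$ and $D_j$ lie uniformly within $o(1)$ of the supports of the laws of $W$ and $D$.

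**The outlier cost.** Fix $\xi\in\mathscr V$. A *mesh* $\mathcal P$ is a partition of $\mathbb W$ and of $\mathbb D$ into finitely many nonempty Borel cells, together with a symmetric matrix $Y_c$ for each cell $c$. We require that cell boundaries are null for $\mathsf M_{\mathbb W}$, $\mathsf M_{\mathbb D}$ and the laws of $W$, $D$, and that $Y_c\succ Y$ for all $Y$ in the closure of $c$. The *width* is $\max_c\sup_{Y\in c}\|Y_c-Y\|$; it can be made arbitrarily small.

Cells of $\mathbb W$ are denoted by $a$ and have mass $\pi_a=\nu(W\in a)$. Cells of $\mathbb D$ are denoted by $b$ and have mass $\pi_b=\mu(D\in b)/\alpha$.

A *Jacobi model* for $\mathcal P$ consists of the following choices.

1. For each cell, choose $r_c\ge0$ and $F_c\in\mathbb R^{r_c\times(p+k)}$ with $F_c^{\mathsf T}F_c$ equal to $\mathsf M_{\mathbb W}(c)$ or $\mathsf M_{\mathbb D}(c)$. Put $\mathcal R_0=\bigoplus_a\mathbb R^{r_a}$ and $\mathcal C_0=\bigoplus_b\mathbb R^{r_b}$.
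2. Choose a set of *active* cells that contains every cell of positive mass. For $l\ge1$, put $\mathcal R_l=\bigoplus_{a\text{ active}}\mathcal C_{l-1}$ and $\mathcal C_l=\bigoplus_{b\text{ active}}\mathcal R_{l-1}$. We call $l$ the *level*. Each summand is labelled by its cell.
3. Choose matrices $\Delta_l:\mathcal C_l\to\mathcal R_l$ for $l\ge0$. For $l\ge1$ and active cells, choose $B_{l,a}\succeq0$ on $\mathcal C_{l-1}$ and $B_{l,b}\succeq0$ on $\mathcal R_{l-1}$.

Assemble these blocks into an operator $\mathsf G:\bigoplus_l\mathcal C_l\to\bigoplus_l\mathcal R_l$,
$$
\mathsf G=\begin{pmatrix}\Delta_0&\mathrm{row}_b(B_{1,b})&&\\ \mathrm{col}_a(B_{1,a})&\Delta_1&\mathrm{row}_b(B_{2,b})&\\&\mathrm{col}_a(B_{2,a})&\Delta_2&\ddots\\&&\ddots&\ddots\end{pmatrix}.\tag{4}
$$
The *cost* of the model is
$$
\mathcal I=\frac12\sum_l|\Delta_l|^2+\sum_{l,c}\operatorname{Tr}\,\iota_{\pi_c}(B_{l,c}),\qquad \iota_\pi(x)=\frac12\Big(x^2-\pi-\pi\log\frac{x^2}\pi\Big),\quad \iota_0(x)=\frac{x^2}2.
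$$
It vanishes at the *typical* blocks $\Delta_l=0$, $B_{l,c}=\sqrt{\pi_c}\,I$, which form an operator $\mathsf G^\circ$. Since $\iota_\pi''\ge1$,
$$
|\mathsf G-\mathsf G^\circ|^2\le2\mathcal I,\qquad\|\mathsf G^\circ\|\le1+\alpha^{-1/2}.\tag{5}
$$
For a model of finite cost, define $\mathsf H$ by (3), with three substitutions. Replace $G$ by $\mathsf G$. Form $[\mathsf V,\mathsf L]$ and $[\mathsf T,\mathsf P]$ by stacking the $F_a$ and the $F_b$ at level $0$. Let $W$ and $D$ act as $Y_c$ on every summand labelled $c$. Finally, with $\inf\emptyset=\infty$, set
$$
J(\xi)=\sup_{\mathcal P}\ \inf\{\mathcal I:\ \text{Jacobi models for }\mathcal P\text{ with }\mathsf H\succeq0\}.\tag{6}
$$
Our rate function is $\Phi=\Phi_{\rm gen}+J$ on $\mathscr V$, and $\Phi=\infty$ elsewhere. A subscript, as in $\Phi_\beta$, means that $\alpha$ is replaced by $\beta$.

### 2.2 General assumptions

**Assumption 1 (Regime).** The integers $k\ge1$ and $k_0\ge0$ are fixed, and $n/d\to\alpha\in(0,\infty)$.

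**Assumption 2 (Loss).** Both $\nabla\ell$ and its Jacobian in $\bar v$ exist and are Lipschitz on $\mathbb R^{p+1}$.

**Assumption 3 (Regularizer).** Both $\nabla\rho$ and $\nabla^2\rho$ exist and are Lipschitz on $\mathbb R^k$.

**Assumption 4 (Noise and signal).** The $w_i$ are i.i.d. from $\mathbb P_w$, have a finite second moment, and are independent of the covariates. Moreover $d^{-1}\sum_j\delta_{t_{0j}}\to\mu_0$ in $\mathcal W_2$.

The expectation $\mathbb EZ_n$ is over the covariates, with the noise held fixed.

### 2.3 Matching bounds on the number of local minima

**Theorem 1.** *Let Assumptions 1–4 hold. There is a countable set $\mathcal N\subset(0,\infty)$, depending only on $\ell,\rho,\mu_0,\mathbb P_w$, such that the following hold for almost every noise sequence.*

1. *For every tame Borel set $\mathcal F$,*
$$
\limsup_{n\to\infty}\frac1n\log\mathbb EZ_n(\mathcal F)\le-\inf_{\overline{\mathcal F}}\Phi.
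$$
2. *Suppose $\alpha\notin\mathcal N$. If $\mathcal F$ is $\mathcal W_2$-open, or is the intersection of such a set with $\{m_3<s\}$, then*
$$
\liminf_{n\to\infty}\frac1n\log\mathbb EZ_n(\mathcal F)\ge-\inf\{\Phi(\xi):\ \xi\in\mathcal F\text{ regular}\}.
$$
3. *Suppose $\alpha\notin\mathcal N$. For every regular pair $\xi\in\mathscr V$, with $\mathcal B_\varepsilon$ the $\mathcal W_2$-ball of radius $\varepsilon$ around $\xi$,*
$$
\lim_{\varepsilon\to0}\liminf_{n\to\infty}\frac1n\log\mathbb EZ_n(\mathcal B_\varepsilon)=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac1n\log\mathbb EZ_n(\mathcal B_\varepsilon)=-\Phi_{\rm gen}(\xi)-J(\xi).\tag{7}
$$

Regularity allows both negative outliers and a bulk that touches zero. It can often be checked directly from $\ell$ and $\rho$.

**Proposition 1.** *Suppose the following, with null sets taken for $\mathrm{Leb}\otimes\mathbb P_w$ and for $\mathrm{Leb}$.*

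- *$\det W\ne0$ a.e., and either $\alpha>1$ or $\det D\ne0$ a.e.*
- *For all $A\in\mathbb R^{p\times k}\setminus\{0\}$ and $B\in\mathbb R^{k\times k}$, we have $WA^{\mathsf T}\bar v\ne B^{\mathsf T}\nabla\ell$ a.e.*

*Then every pair with $\Phi<\infty$ is regular.*

**Corollary 1.** *Under the hypotheses of Theorem 1 and Proposition 1, let $\alpha\notin\mathcal N$. Let $\mathcal F_s$ be the set of pairs with $\max(\|R^{-1}\|,\|Q^{-1}\|,m_3)<s$. For all but countably many $s$,*
$$
\lim_{n\to\infty}\frac1n\log\mathbb EZ_n(\mathcal F_s)=-\inf_{\mathcal F_s}\Phi.
$$

**Remark 1 (Comparison with [AMS25]).** We need one derivative fewer of $\ell$, and $\rho$ need not be separable. On the other hand, we assume global Lipschitz bounds on the derivatives of $\rho$, and i.i.d. noise. Our upper bound involves $\overline{\mathcal F}$ because second moments are not weakly continuous. In [AMS25], $\mu_\star$ is written as a scalar free convolution. That agrees with our definition when $k=1$ or $\rho=\lambda|t|^2/2$; in general the convolution is matrix-valued.

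**Remark 2 (Scope).** The theorem concerns the expected number of minima, which may exceed the typical number. We prove no lower bound at irregular pairs, or at states that are not pairs.

## 3 Main results II: Evaluating the outlier cost

### 3.1 When the bulk rate is exact

**Theorem 2.** *Let $\xi\in\mathscr V$ be a pair with $\operatorname{supp}\mu_\star\subset[0,\infty)$, and let $z_n$ be adapted to $\xi$.*

1. *We have $J(\xi)=0$ if and only if $\mathbb P(H_{z_n}\succeq-\tau I)\to1$ for every $\tau>0$.*
2. *If $\mathbb P(H_{z_n}\succeq\tau I)\to1$ for some $\tau>0$, then (7) holds with $J(\xi)=0$ for almost every noise sequence. This requires neither $\alpha\notin\mathcal N$ nor regularity.*

### 3.2 A closed formula for ridge regularization

Let $k=1$ and $\rho(t)=\lambda t^2/2$ with $\lambda\ge0$. Let $\xi\in\mathscr V$ be a pair with $\Phi_{\rm gen}(\xi)<\infty$. The function
$$
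\mathsf s(\theta)=\frac1\alpha\int\frac{\mu_\star(d\zeta)}{\zeta+\theta}
$$
is a decreasing bijection from $(0,\infty)$ onto an interval $(0,s_\star)$. The Marchenko–Pastur equation outside the support [SC95, Theorem 4.1] says that, for $s\in(0,s_\star)$, the point $-1/s$ lies outside the support of the law of $W$, and the inverse of $\mathsf s$ is
$$
\theta(s)=\frac1{\alpha s}-\lambda-\mathbb E_\nu\frac W{1+sW}.
$$
In particular, $1+sW$ is bounded below by a positive constant on that support. Define the $p\times p$ matrix
$$
M(s)=\lambda R+\mathbb E_\nu\frac{W\bar v\bar v^{\mathsf T}}{1+sW}+\frac{s\,q(s)q(s)^{\mathsf T}}{\mathbb E_\nu[\ell'^2/(1+sW)]},\qquad q(s)=\mathbb E_\nu\frac{W\ell'\,\bar v}{1+sW}.
$$

**Theorem 3.** *In this setting, assume $M_0\succ0$. With $\operatorname{ind}$ denoting the number of negative eigenvalues,*
$$
J(\xi)=\frac12\int_0^{s_\star}\operatorname{ind}\big(M(s)\big)\,\theta(s)\,ds.\tag{8}
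$$

## 4 Application: Robust regression and a periodic loss

### 4.1 Non-convex M-estimation

Take $k=k_0=1$, $\rho=\lambda t^2/2$ and $\ell=\ell_0(v-v_0-w)$. Assume that $\ell_0$ is real analytic, is not a polynomial, and has bounded second and third derivatives. The Cauchy loss $\log(1+u^2)$ is an example.

If $\alpha>1$ or $\lambda>0$, then Proposition 1 applies. Its first condition is immediate. For the second, put $u=v-v_0-w$ and suppose that, for some $w$ and $(a,a_0)\ne0$,
$$
\ell_0''(u)(av+a_0v_0)=b\,\ell_0'(u)
$$
on a set of positive measure. By analyticity this holds everywhere. Hence $a_0=-a\ne0$ and $a(u+w)\ell_0''=b\ell_0'$. Expanding at $u=-w$ shows that $\ell_0'$ is a polynomial, a contradiction.

For these losses, Corollary 1 and (8) therefore give the exact rate explicitly.

### 4.2 The outlier cost can change the sign of the rate

**Proposition 2.** *Let $k=1$, $k_0=0$, $\rho=0$ and $\ell(v)=-\cos v$. For every sufficiently large $\alpha$ there is a regular pair with $\Phi_{\rm gen}<0<\Phi<\infty$.*

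Near this pair, the bound of [AMS25] allows exponentially many minima, but their expected number is exponentially small. Since $M_0>0$, testing the Hessian on the span of $\bar\Theta$, in the spirit of [MBB26], does not detect this.

*Proof.* Choose short intervals $I_+\ni2\pi$ and $I_-\ni\pi$ on which $\pm\cos u\ge1/2$ and over which $u\sin u$ has integral zero. Let $\nu_\pm^m$ be the law of $2\pi N+u$, where $N$ and $u$ are independent and uniform on $\{-m,\dots,m\}$ and on $I_\pm$. Put
$$
\mu=\mathsf N(0,m^2),\qquad\nu=(1-\eta)\nu_+^m+\eta\,\nu_-^{10m},\qquad0\le\eta\le1/10.
$$
Then $g=0$, $|W|\le1$ and $\mathbb E_\nu W\ge0.35$. The support of $\mu_\star$ lies within $O(\alpha^{-1/2})$ of $\mathbb E_\nu W$, hence in $[1/4,2]$ for large $\alpha$.

The quantities $|\log Q|$ and $\mathrm{KL}(\nu\|\mathsf N(0,m^2))$ are bounded uniformly in $m$ and $\eta$. Therefore $\Phi_{\rm gen}=-\alpha^{-1}\log m+O(1)$. Fix $m$ large. Then $\Phi_{\rm gen}<0$ for all $\eta$, and $M_0=\mathbb E_\nu[v^2\cos v]$ is positive at $\eta=0$ and negative at $\eta=1/10$.

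Let $\eta_*$ be the zero of the affine function $M_0$. The function $v\cos v$ is not $\nu$-a.e. a multiple of $\sin v$. By the variational formula (12) below, $M(s)<M_0=0$ at $\eta_*$ for every $s\in(0,s_\star)$. Also $s_\star\ge1/(2\alpha)$, and $\theta(s)\ge1/(\alpha s)-2$ for $s<1/(2\alpha)$. Hence (8) is finite for $\eta<\eta_*$ and, by Fatou's lemma, tends to infinity as $\eta\uparrow\eta_*$. ∎

## 5 General losses and regularizers: Proof of Theorem 1

We state the ingredients and then combine them. Their proofs are in the appendices.

### 5.1 The Kac–Rice formula

Let $\mathcal O$ be the open set of configurations where $R\succ0$, $Q\succ0$ and $\partial g$ is surjective. On $\mathcal O\cap\{g=0\}$, let $\mathfrak s=\delta(g(z))\,dz$. That is, $\mathfrak s$ is surface measure divided by $\det(\partial g\,\partial g^{\mathsf T})^{1/2}$.

**Lemma 1.** *For Borel $E\subset\mathcal O$, the expected number of $\Theta$ with $\nabla\hat R_n=0$, $\nabla^2\hat R_n\succeq0$ and configuration in $E$ equals*
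$$
\int_E\varrho(z)\,\mathbb E\big[\det H_z\,\mathbf 1_{H_z\succ0}\big]\,\mathfrak s(dz).
$$
*The weight satisfies $n^{-1}\log\varrho(z_n)\to-\mathcal E(\xi)$ whenever $\hat\xi(z_n)\to\xi\in\mathscr V$.*

### 5.2 Integration over the constraint manifold

A few samples of unusual curvature can change the probability that $H_z\succeq0$, so the lower bound must allow for them. Let $\mathsf e$ be a finite list of nonempty relatively open subsets of $\mathbb W$ or $\mathbb D$. A sequence is *$\mathsf e$-adapted* if it is adapted apart from one distinct index for each entry of the list, whose matrix $W_i$ or $D_j$ lies in that entry.

**Lemma 2.** *Let $\xi\in\mathscr V$.*

1. *For every $h'>\mathsf h(\xi)$, the state $\xi$ has a neighborhood $U$ such that $\mathfrak s\{\hat\xi\in U,\ \sigma_{\min}(\partial g)\ge a_n\}\le e^{nh'}$ for large $n$.*
2. *Let $\xi$ be a pair with $M_0\succ0$ and $\mathsf h>-\infty$, and fix $\mathsf e$. For almost every noise sequence, there are sets $E_n\subset\mathcal O\cap\{g=0,\ \sigma_{\min}(\partial g)\ge1/n\}$ with $\mathfrak s(E_n)\ge e^{n\mathsf h(\xi)-o(n)}$, such that every sequence $z_n\in E_n$ is $\mathsf e$-adapted to $\xi$. If $m_3(\xi)<\infty$, then also $m_3(\hat\xi(z_n))\to m_3(\xi)$.*

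### 5.3 Analysis of the conditioned Hessian

**Lemma 3.** *Let $W_i,D_j$ be deterministic, uniformly bounded symmetric matrices whose empirical laws converge. Put $H^0=G^{\mathsf T}WG+D$.*

1. *There is a compactly supported law $\mu_\star$, depending only on $\alpha$ and the two limit laws, such that the spectral law of $H^0$ lies in any given weak neighborhood of $\mu_\star$ outside a negligible event.*
2. *If all $W_i,D_j$ are within $o(1)$ of the supports of their limit laws, then $\lambda_{\min}(H^0)\to\min\operatorname{supp}\mu_\star$ in probability.*

Part 1 also applies to $H_z$, because $H_z-H^0$ has bounded rank.

**Proposition 3.** *Let $\xi\in\mathscr V$.*

1. *For every $J'<J(\xi)$ there is $\tau>0$ such that, along any sequence or subsequence with $\hat\xi(z_n)\to\xi$,*
$$
\limsup\frac1n\log\mathbb P(H_{z_n}\succeq-\tau I)\le-J'.
$$
2. *Let $\xi$ be a pair with $J(\xi)<\infty$ and $\operatorname{supp}\mu_\star\subset[0,\infty)$. For every $\tau\in(0,1)$ there is a list $\mathsf e$ such that every $\mathsf e$-adapted sequence satisfies*
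$$
\liminf\frac1n\log\mathbb P(H_{z_n}\succeq-\tau I)\ge-J(\xi)-\tau.
$$

To pass from $H_z\succeq-\tau I$ to strict positivity, we embed $H_z$ in a larger matrix. Fix $\beta<\alpha$ and append $d'=\lfloor n/\beta\rfloor-d$ coordinates. Give them zero rows in $[\mathsf T,\mathsf P]$. Give them matrices $D_j$ in the support of the law of $D$, with empirical law converging to that law. Formula (3), with the enlarged Gaussian matrix $[G,G']$, defines a matrix $H_z^\beta$ that has $H_z$ as a principal submatrix.

The proof of Proposition 3 uses only the conditions on the individual $W_i,D_j$ and the convergence of their laws and of $\mathsf M_{\mathbb W},\mathsf M_{\mathbb D}$. It therefore applies to $H_z^\beta$, with $\beta$ in place of $\alpha$.

**Lemma 4.** *Let $\xi\in\mathscr V$ be a regular pair, $\beta<\alpha$ and $K>0$. For all sufficiently small $\tau>0$, every sequence with $g(z_n)=0$ and $\hat\xi(z_n)\to\xi$ in $\mathcal W_2$ eventually satisfies*
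$$
\mathbb P\big(H^\beta_{z_n}\succeq-\tau I,\ \lambda_{\min}(H_{z_n})\le\tau\big)\le e^{-Kn}.
$$

### 5.4 The upper bound

Let $\hat\xi(z_n)\to\xi\in\mathscr V$, possibly along a subsequence. We claim that
$$
\limsup\frac1n\log\mathbb E[\det H_{z_n}\mathbf 1_{H_{z_n}\succ0}]\le\Lambda(\xi)-J(\xi).\tag{9}
$$
Since $\mathbb E\|H_{z_n}\|^{2kd}\le e^{C_1n}$, Cauchy–Schwarz shows that an event of probability $e^{-Kn}$ contributes at most $e^{(C_1-K)n/2}$. We may thus discard negligible events and, taking $K$ large, assume $\|H_{z_n}\|\le C_0$.

If $\mu_\star$ charges $(-\infty,0)$, then $\{H_{z_n}\succ0\}$ is itself negligible. Otherwise, put
$$
f_\tau(\zeta)=\log\min\{\max(\zeta,\tau),C_0\}.\tag{10}
$$
On $\{H_{z_n}\succ0\}$ and outside a negligible event, Lemma 3 gives
$$
\log\det H_{z_n}\le\operatorname{Tr}f_\tau(H_{z_n})\le n\Big(\frac k\alpha\int f_\tau\,d\mu_\star+\tau\Big).
$$
Apply Proposition 3.1 and let $\tau\to0$ to obtain (9).

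By a diagonal argument, (9) holds uniformly on small neighborhoods of $\xi$, up to an arbitrarily small error. Lemmas 1 and 2.1 then give
$$
\inf_{U\ni\xi}\ \limsup_n\frac1n\log\mathbb EZ_n(U)\le-\Phi(\xi).\tag{11}
$$
If $\mathcal F$ is tame, the empirical pairs in $\mathcal F$ lie in a compact set of states. Each state outside $\overline{\mathcal F}\cap\mathscr V$ has a neighborhood that eventually contains no such pair with $g=0$. A finite subcover proves part 1.

### 5.5 The lower bound

Let $\mathcal B$ be a tame set of regular pairs of one of the two forms in part 2. We first show that, for $\beta\in(\alpha/2,\alpha)$ and $\xi\in\mathcal B$, almost surely
$$
\liminf_n\frac1n\log\mathbb EZ_n(\mathcal B)\ge-\Phi_\beta(\xi)-C(\alpha-\beta),\tag{$*$}
$$
with $C$ independent of $\xi$ and $\beta$. We may assume $\Phi_\beta(\xi)<\infty$.

Choose $\tau<\min(1,\alpha-\beta)$ by Lemma 4, with $K=J_\beta(\xi)+2$. Next choose $\mathsf e$ by Proposition 3.2 at ratio $\beta$, and then $E_n$ by Lemma 2.2. Uniformly in $z\in E_n$,
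$$
\mathbb P(H_z\succeq\tau I)\ge e^{-n(J_\beta(\xi)+\tau)-o(n)}.
$$
In (10), take $C_0\ge1$ above the supports of all bulk laws with ratio at least $\alpha/2$. On $\{H_z\succeq\tau I\}$, Cauchy interlacing gives
$$
\log\det H_z\ge\operatorname{Tr}f_\tau(H_z)\ge\operatorname{Tr}f_\tau(H_z^\beta)-kd'\log C_0.
$$
Outside a negligible event, $\operatorname{Tr}f_\tau(H_z^\beta)\ge n(\Lambda_\beta-\tau)$. By Lemma 1, the left side of $(*)$ is therefore at least
$$
\mathsf h_\alpha-\mathcal E_\alpha+\Lambda_\beta-J_\beta-C(\alpha-\beta).
$$
On $\mathcal B\cap\mathscr V$, the entropy $h_\mu(t\mid t_0)$ is bounded above and $|\log\det Q|$ is bounded. Hence $\mathsf h_\alpha-\mathcal E_\alpha\ge\mathsf h_\beta-\mathcal E_\beta-C(\alpha-\beta)$, which proves $(*)$.

Now fix a countable base of $\mathcal W_2$-open sets, and add their intersections with $\{m_3<s\}$ for rational $s$. For $\mathcal B$ in this family, put $\varphi_{\mathcal B}(\beta)=\inf_{\mathcal B}\Phi_\beta$. Define
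$$
\mathcal N=\bigcup_{\mathcal B}\Big\{\alpha:\ \varphi_{\mathcal B}(\alpha)<\liminf_{\beta\uparrow\alpha}\varphi_{\mathcal B}(\beta)\Big\}.
$$
Each point of $\mathcal N$ is isolated from the left in some set $\{\varphi_{\mathcal B}<r\}$ with $r$ rational. A subset of $\mathbb R$ has only countably many such points, so $\mathcal N$ is countable.

Let $\alpha\notin\mathcal N$, and let $\xi\in\mathcal F$ be regular with $\Phi(\xi)<\infty$. The family contains a tame set $\mathcal B$ of regular pairs with $\xi\in\mathcal B\subset\mathcal F$. Choose $\beta_m\uparrow\alpha$ and $\xi_m\in\mathcal B$ with
$$
\limsup_m\Phi_{\beta_m}(\xi_m)\le\varphi_{\mathcal B}(\alpha)\le\Phi(\xi).
$$
Then $(*)$ proves part 2. These choices depend only on $\mathcal B$, so only countably many null sets are involved. Part 3 follows from part 2 and (11). ∎

### 5.6 Proofs of Proposition 1 and Corollary 1

If $\Phi(\xi)<\infty$, then $\nu\ll\mathrm{Leb}\otimes\mathbb P_w$ and the law of $t$ has a density. This gives the second condition in (2).

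Suppose that $M_0(A)\le0$ for some $A\ne0$. Take an $\mathsf e$-adapted sequence as in Proposition 3.2; such sequences exist by Step 1 of Appendix B.2. Put $u=\mathsf TA$. On $\{H_z\succeq-\tau I,\ \|G\|\le C\}$, we eventually have $\langle u,(H_z+\tau I)u\rangle\le C'\tau$, and hence $|H_zu|\le C''\sqrt\tau$.

On the other hand, $\Pi_{\mathsf T}H_zu$ equals $\Pi_{\mathsf T}G^{\mathsf T}y$ plus a deterministic matrix, where $y=\Pi_{\mathsf L}W\mathsf VA$. Moreover
$$
|y|^2\to\min_B\mathbb E_\nu|WA^{\mathsf T}\bar v-B^{\mathsf T}\nabla\ell|^2>0.
$$
The Gaussian small-ball bound gives the event a probability of at most $(C'''\tau)^{(d-p)/2}$. For $C$ large and then $\tau$ small, this contradicts Proposition 3.2. Thus $M_0\succ0$.

For the corollary, bounded third moments make the second moments uniformly integrable. Hence $\overline{\mathcal F_s}\subset\mathcal F_{s'}$ for all $s'>s$. The two bounds of Theorem 1 therefore agree at every continuity point of the monotone function $s\mapsto\inf_{\mathcal F_s}\Phi$. ∎

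## 6 Evaluating the outlier cost: Proofs of Theorems 2 and 3

### 6.1 Proof of Theorem 2

If the probabilities in part 1 tend to one, Proposition 3.1 gives $J=0$.

Conversely, let $J=0$ and follow the proof of Proposition 3.2 in Appendix A.3. The model there can be chosen with cost at most $\varepsilon^2/2$. By (5) we may take $l=0$, so that all blocks are typical. Cells of mass zero have $F_c=0$, and their level-zero summands, together with all later copies, now split off as a direct summand. Delete them. The list $\mathsf e$ is then empty and the event $\Omega_1$ is trivial. Hence $\mathbb P(H_{z_n}\succeq-\tau I)\to1$.

For part 2, apply part 1 with $D-\tau I$ in place of $D$; its proof uses no relation between $D$ and $\psi$. This gives $\mathbb P(H_{z_n}\succeq\tau I/2)\to1$ along every adapted sequence. By Lemma 3, the expected determinant in Lemma 1 is at least $e^{n\Lambda-o(n)}$ along such sequences. Testing $H_{z_n}$ on $\mathsf TA$ shows that $M_0\succ0$. Lemma 2.2, with the empty list, now gives the lower bound, which is trivial if $\mathsf h=-\infty$. The upper bound is (11). ∎

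### 6.2 Proof of Theorem 3

Completing the square with one Lagrange multiplier gives
$$
a^{\mathsf T}M(s)a=\lambda a^{\mathsf T}Ra+\min_{y\in L^2(\nu),\ \mathbb E_\nu[y\ell']=0}\mathbb E_\nu\big[W(a^{\mathsf T}\bar v+y)^2+y^2/s\big].\tag{12}
$$
The minimizer is $y_a=-s(Wa^{\mathsf T}\bar v+b\ell')/(1+sW)$, where the scalar $b$ is linear in $a$. Thus $M$ is nonincreasing, with $M(0+)=M_0$.

For $j\le p$, let $s_j=\inf\{s:\operatorname{ind}M(s)\ge j\}$, with $s_j=s_\star$ if this set is empty. The right side of (8) equals $\sum_j\mathcal J(s_j)$, where $\mathcal J(s_\star)=0$ and, for $s<s_\star$,
$$
\mathcal J(s)=\frac12\int_s^{s_\star}\theta(\sigma)\,d\sigma=\frac1{2\alpha}\int\log\Big(1+\frac{\theta(s)}\zeta\Big)\mu_\star(d\zeta)-\frac{s\,\theta(s)}2.\tag{13}
$$

**Step 1: Reduction to a spiked covariance matrix.** Here $\Pi_{\mathsf T}\mathsf P=0$. For $u=\mathsf Ta+u_\perp$ with $\mathsf T^{\mathsf T}u_\perp=0$, we therefore have $\Gamma u=\mathsf Va+\Pi_{\mathsf L}Gu_\perp$. On $\mathsf L^\perp$ define the quadratic form
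$$
W'(y)=\min_a\big\{\langle\mathsf Va+y,W(\mathsf Va+y)\rangle+(\lambda+\tau)|\mathsf Ta|^2\big\}.
$$
Since $M_0\succ0$, this form has bounded norm for large $n$. It is the compression of $W$ minus a positive semidefinite form of rank at most $p$. Let $\omega_1\le\omega_2\le\cdots$ be its eigenvalues. By rotation invariance,
$$
\mathbb P(H_z\succeq-\tau I)=\mathbb P\Big((\lambda+\tau)I+\sum_i\omega_i\gamma_i\gamma_i^{\mathsf T}\succeq0\Big),\tag{14}
$$
where the $\gamma_i$ are i.i.d. $\mathsf N(0,I_{d-p}/n)$. Put $H_m=(\lambda+\tau)I+\sum_{i>m}\omega_i\gamma_i\gamma_i^{\mathsf T}$.

**Step 2: Upper bound on (14).** Take any $\mathsf e$-adapted sequence. Let $m$ be the number of $j$ with $s_j<s_\star$, and choose $s_j'\in(s_j,s_\star)$ for $j\le m$.

Evaluate the minimizers $y_a$ of (12), at $s=s_j'$, on the samples. Outside the support of the law of $W$, truncate the denominator from below so that $y_a$ is continuous with linear growth. Normalize by $\sqrt n$ and project onto $\mathsf L^\perp$; the projection changes the vectors by $o(1)$. Since $\operatorname{ind}M(s_j')\ge j$, this shows that $\omega_j<-1/s_j'$ for small $\tau$ and large $n$.

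Let $\tilde H=\max(H_m,\tau)$, defined by spectral calculus. The event in (14) implies $\gamma_j^{\mathsf T}\tilde H^{-1}\gamma_j\le s_j'$ for all $j\le m$. Given $\tilde H$, these events are independent. With $\theta_j=\theta(s_j')$, Chernoff's bound gives each a probability of at most
$$
e^{n\theta_js_j'/2}\det(I+\theta_j\tilde H^{-1})^{-1/2}.
$$
By Lemma 3 and (13), the exponential rate of (14) is at most $-\sum_j\mathcal J(s_j')+o_\tau(1)$. Proposition 3.2 yields $J\ge\sum_j\mathcal J(s_j)$.

**Step 3: Lower bound on (14).** Take an adapted sequence, and choose $s_j'\in(0,s_j)$ for all $j\le p$. For large $n$, the numbers $1+s_j'W_i$ are bounded below by a positive constant. The empirical version of (12) therefore holds and converges to (12). The matrix $M(s_j')+\tau R$ has at least $p-j+1$ positive eigenvalues, so $\omega_j\ge-1/s_j'$.

Interlacing gives $\omega_{p+1}\ge\min_iW_i$. Among the $\omega_i$ with $i>p$, all but $o(n)$ are within $o(1)$ of the support of the law of $W$. Lower the others to the left endpoint of that support and apply Lemma 3.2. This shows that $H_p\succeq\tau I/2$ with probability tending to one. In that case, the event in (14) follows from
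$$
(\gamma_i^{\mathsf T}H_p^{-1}\gamma_j)_{i,j\le p}\preceq\operatorname{diag}(s_j').\tag{15}
$$
Given $H_p$, change the covariance of $\gamma_j$ to $n^{-1}(I+\theta_jH_p^{-1})^{-1}$, where $\theta_j=\theta(s_j')$. Under the new law, the left side of (15) converges in probability to $\operatorname{diag}(\mathsf s(\theta_j+\tau))$. So (15) holds with probability tending to one. The relative entropy divided by $n$ converges to
$$
\sum_j\Big[\frac1{2\alpha}\int\log\Big(1+\frac{\theta_j}{\zeta+\tau}\Big)\mu_\star(d\zeta)-\frac{\theta_j\,\mathsf s(\theta_j+\tau)}2\Big]=\sum_j\mathcal J(s_j')+o_\tau(1).
$$
Apply (1) and Proposition 3.1. Letting $\tau\to0$ and then $s_j'\uparrow s_j$ gives $J\le\sum_j\mathcal J(s_j)$. ∎

## Appendix A. Random matrix theory: Positivity of the Hessian

### A.1 Proof of Lemma 3

We use strong asymptotic freeness of GOE and deterministic matrices [FSW21, Section 4.2]. It states that if normalized traces and norms of all polynomials in a deterministic family converge to those of a limiting family, then the same holds almost surely after adjoining a GOE matrix, whose limit is a free semicircular element. The statement extends to polynomials with $k\times k$ matrix coefficients, because injective $*$-homomorphisms are completely isometric.

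Suppose first that $W_i$ and $D_j$ take finitely many values, each with positive limiting frequency. Realize $G$ as a rescaled off-diagonal block of a GOE matrix. Then $H^0$ is a polynomial, with matrix coefficients, in that matrix and the coordinate projections onto the classes. Its spectral law and its spectrum converge to those of the free model. The limiting trace is faithful, so the limiting spectrum is the support of the limiting law.

In general, round $W_i$ and $D_j$ to finitely many values of positive frequency. With probability tending to one, this changes $H^0$ by a matrix of small norm plus a matrix of rank $o(n)$. Under the hypothesis of part 2 the second matrix is absent. Weyl's inequalities give convergence in probability in both parts.

Finally, let $f$ be bounded and Lipschitz. By the Hoffman–Wielandt inequality, $n^{-1}\operatorname{Tr}f(H^0)$ is $O(n^{-1/2})$-Lipschitz in $G$ on $\{\|G\|\le C\}$. Extend it to all $G$ with the same constant. Gaussian concentration bounds the probability of any fixed deviation by $e^{-cn^2}+\mathbb P(\|G\|>C)$. Since $C$ is arbitrary, such deviations are negligible. ∎

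### A.2 Block tridiagonalization

Split the rows and columns of $G$ into classes $c$ of sizes $n_c$, with $n_c/n\to\pi_c$. Declare the first $r_c$ indices of each class to be level $0$, and write
$$
G=\begin{pmatrix}\Delta_0&X'^{\mathsf T}\\X''&G_1\end{pmatrix}.
$$
Split the rows of $X'$ and $X''$ by class. For each class with indices left, take the polar decomposition $O_cB_{1,c}$ of its piece, where $O_c$ has orthonormal columns. This requires the piece to have at least as many rows as columns, which will always hold below. Rotate within the class so that the columns of $O_c$ become the next coordinate vectors, and call these level $1$.

The rotations are independent of $G_1$. So the rotated $G_1$ still has i.i.d. Gaussian entries and is independent of the exposed blocks. After $l$ such steps, $G$ has the form (4) up to a remainder $G_l$, which lives on level $l$ and the unused indices. The matrices
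$$
\Delta_0,\dots,\Delta_{l-1},\qquad(B_{j,c})_{j\le l},\qquad G_l
$$
are independent.

Each $nB_{j,c}^2$ is a Wishart matrix of fixed size $m$ with $N=n_c-O(1)\ge m$ degrees of freedom. The density of $S=B_{j,c}^2$ is
$$
\frac{(n/2)^{Nm/2}}{\Gamma_m(N/2)}(\det S)^{(N-m-1)/2}e^{-n\operatorname{Tr}S/2},
$$
where $\Gamma_m$ is the multivariate gamma function. By Stirling's formula, $B_{j,c}$ satisfies a large deviation principle at speed $n$ with good rate function $\operatorname{Tr}\iota_{\pi_c}$. When $\pi_c=0$, the upper bound follows from $n\operatorname{Tr}S\sim\chi^2_{Nm}$. Thus the exposed blocks jointly satisfy a large deviation principle whose good rate function is the corresponding partial sum of $\mathcal I$.

### A.3 Proof of Proposition 3

Suppose that each index is assigned to a cell of a mesh $\mathcal P$. Let $H^{\mathcal P}$ be (3) with $W_i$ and $D_j$ replaced by the matrices $Y_c$ of their cells. These replacements commute with rotations within classes.

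We will rotate each class so that its rows of $[\mathsf V,\mathsf L]$ or $[\mathsf T,\mathsf P]$ equal $F_c$ padded with zeros, up to $o(1)$. When $n_c\to\infty$ and the Gram matrix of these rows tends to $F_c^{\mathsf T}F_c$, this is possible by polar decomposition. Dropping the error changes $\Gamma$ by $o(1)(1+\|G\|)$ in norm, because $R,Q\succ0$.

**Proof of part 1.** Choose a mesh for which the infimum in (6) exceeds $J'$. Choose $\tau>0$ such that $Y_b\succeq D+\tau I$ on every cell $b$. Assign each index to the cell containing its matrix. Then $H_z+\tau I\preceq H^{\mathcal P}$.

Let $-I_0$ be the limsup in the statement. We may assume $I_0<\infty$. Pass to a subsequence that attains it, along which each class size is constant or tends to infinity.

- A class of constant size is inactive, with $r_c=n_c$. Its feature rows converge along a further subsequence, and their limit is $F_c$.
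- Any other class is active, with $r_c=p+k$. We take $F_c$ to be the square root of its limiting Gram matrix.

Since cell boundaries are null, the limiting masses and Gram matrices are those of the mesh.

Choose $C$ with $\mathbb P(\|G\|>C)\le e^{-(I_0+1)n}$, and fix $l$ and $\varepsilon>0$. For large $n$, the event $\{H_z\succeq-\tau I,\ \|G\|\le C\}$ implies that the form $\mathsf H$ built from the exposed blocks is at least $-\varepsilon I$ on levels below $l$. This is a closed condition on finitely many blocks. By the large deviation upper bound, some blocks of total cost at most $I_0$ satisfy it.

Each block ranges over a compact set when the cost is bounded. Let $\varepsilon\to0$ and $l\to\infty$, and extract a diagonal limit. We obtain a model with $\mathcal I\le I_0$ and $\mathsf H\succeq0$. Hence $I_0>J'$.

**Proof of part 2.** Below, $C$ depends on $\xi,\alpha,\ell,\rho$ but not on $\varepsilon$ or the mesh. Take a mesh of width at most $\varepsilon<1$, and a model with $\mathsf H\succeq0$ and $\mathcal I\le J(\xi)+\tau$. Since $\xi$ is a pair, $F_c=0$ whenever $\pi_c=0$.

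*Step 1: Truncating the model.* Keep $\Delta_j$ for $j<l$ and $B_{j,c}$ for $j\le l$, and replace all other blocks by their typical values. By (5), for large $l$ this changes $\mathsf G$ by at most $\varepsilon$. Thus $\mathsf H\succeq-C\varepsilon I$.

Beyond level $l$, the blocks of cells of mass zero now vanish. The summands labelled by these cells beyond level $l$, together with their copies at later levels, therefore span a reducing subspace. Delete it. The bound on $\mathsf H$ persists, and each cell of mass zero now has a finite total dimension $n_c$.

Let $\mathsf e$ contain $n_c$ copies of the set $\{Y:\|Y-Y_c\|<2\varepsilon\}$ for each such cell.

*Step 2: Realizing the model.* Take an $\mathsf e$-adapted sequence. Assign each exceptional index to its cell. Assign every other index to the cell containing its matrix if that cell has positive mass, and to a nearest cell of positive mass otherwise.

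Only $o(n)$ indices are reassigned, and their feature rows have total squared norm $o(1)$. The limiting masses and Gram matrices are therefore correct. Every matrix is eventually within $2\varepsilon$ of its $Y_c$.

Tridiagonalize. The classes of mass zero are exhausted by level $l$. Let $\Omega_1$ be the event that the blocks exposed in the first $l$ steps are jointly within $\varepsilon$ of those of the model. Then
$$
\mathbb P(\Omega_1)\ge e^{-n(J(\xi)+\tau)-o(n)}.
$$
Fix $m>l+1$. Let $\Omega_2$ be the event that:

- the blocks exposed in steps $l+1,\dots,m$ are jointly within $\varepsilon$ of their typical values;
- $\|G_l\|\le2+\alpha^{-1/2}$;
- $G_{l+1}^{\mathsf T}WG_{l+1}+D\succeq-\varepsilon I$, with $W$ and $D$ given by the matrices $Y_c$.

This event is independent of $\Omega_1$, and its probability tends to one. For the last item, use Lemma 3.2: all remaining classes have positive mass, and their bulk law lies in $[0,\infty)$ because the $Y_c$ dominate the original matrices.

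*Step 3: Localization.* Work on $\Omega_1\cap\Omega_2$, and count all unused indices as level $m$. Then $\|\Gamma\|\le C$, and $H^{\mathcal P}$ couples only levels at distance at most two. We have $H^{\mathcal P}\succeq-C\varepsilon I$ on levels below $m$, by comparison with the truncated model. We have $H^{\mathcal P}\succeq-\varepsilon I$ on levels at least $l+2$, by the last item of $\Omega_2$.

Let $\vartheta_j=0$ for $j\le l+1$, and let it increase linearly to $\pi/2$ at $j=m$. Let $\chi_1$ and $\chi_2$ multiply level $j$ by $\cos\vartheta_j$ and $\sin\vartheta_j$. The $(i,j)$ block of
$$
H^{\mathcal P}-\chi_1H^{\mathcal P}\chi_1-\chi_2H^{\mathcal P}\chi_2
$$
is $(1-\cos(\vartheta_i-\vartheta_j))H^{\mathcal P}_{ij}$. This difference therefore has norm at most $C(m-l-1)^{-2}$.

For large $m$ we get $H^{\mathcal P}\succeq-C\varepsilon I$. Since $\|H_z-H^{\mathcal P}\|\le C\varepsilon$, choosing $\varepsilon$ small gives $H_z\succeq-\tau I$. ∎

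### A.4 Proof of Lemma 4

We discard three events, each of probability at most $e^{-(K+1)n}$. The first is $\{\|[G,G']\|>C\}$. Constants below do not depend on $\tau$ or on the sequence $z_n$.

Let $u$ be a unit eigenvector for $\lambda_{\min}(H_z)$, chosen as a function of $G$ and padded with zeros. On the event in the lemma, $H_z^\beta+\tau I\succeq0$ and $\langle u,(H_z^\beta+\tau I)u\rangle\le2\tau$. Hence $|H_z^\beta u|\le C\sqrt\tau$.

**Step 1: Using the new coordinates.** The new coordinates of $H_z^\beta u$ are $G'^{\mathsf T}y$, where $y=\Pi_{\mathsf L}W\Gamma u$ is independent of $G'$. If $|y|\ge\tau^{1/4}$, the conditional probability that $|G'^{\mathsf T}y|\le C\sqrt\tau$ is at most $(C\sqrt\tau)^{d'/2}$. For small $\tau$ we discard this event.

Thus $W\Gamma u=\mathsf LB+O(\tau^{1/4})$ for some $B\in\mathbb R^{k\times k}$. The constraint $g=0$ gives $\Gamma^{\mathsf T}\mathsf L=-\mathsf P$. Since $|H_zu|\le\tau$, we also get $Du=\mathsf PB+O(\tau^{1/4})$.

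**Step 2: Counting dimensions.** By (2), there are $a,c>0$ such that the sets
$$
I=\{i:\sigma_{\min}(W_i)>a\},\qquad I'=\{j:\sigma_{\min}(D_j)\le a\}
$$
eventually satisfy $|I|\ge|I'|+2cn$.

Invert $D_j$ for $j\notin I'$. The columns of $u_\perp=\Pi_{\mathsf T}u$ then lie within $O(\tau^{1/4})$ of a deterministic subspace $\mathcal X$ of dimension $|I'|+O(1)$. It is spanned by $\mathbb R^{I'}$, the columns of $\mathsf T$, and the $k^3$ vectors $((D_j^{-1})_{rs}\mathsf P_{jt})_{j\notin I'}$.

Similarly, invert $W_i$ for $i\in I$. The columns of $\Gamma u-Gu_\perp$ lie in the span of $[\mathsf V,\mathsf L]$. So the columns of $(Gu_\perp)_I$ lie within $O(\tau^{1/4})$ of a deterministic subspace $\mathcal Y\subset\mathbb R^I$ of bounded dimension.

The compression of $G$ from $\mathcal X$ to $\mathbb R^I\ominus\mathcal Y$ is a Gaussian matrix with at least $cn$ more rows than columns. For an $N\times m$ standard Gaussian matrix with $N\ge m\ge2$, [CD05] (see [HMT11, Proposition A.3]) gives
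$$
\mathbb P(\sigma_{\min}\le x)\le\Big(\frac{e\sqrt N\,x}{N-m+1}\Big)^{N-m+1}.
$$
We may enlarge $\mathcal X$ to ensure $m\ge2$. After discarding a third event, the compression has smallest singular value at least some $\varepsilon(K,c)>0$. It follows that $|u_\perp|\le C\tau^{1/4}$.

**Step 3: Conclusion.** Write $u=\mathsf TA+u_\perp$. Since $\Gamma\mathsf T=\mathsf V$ and $M_0\succ0$, we have $\langle u,H_zu\rangle\ge c'-C\tau^{1/4}$ for some $c'>0$. For small $\tau$, this contradicts $\lambda_{\min}(H_z)\le\tau$. ∎

## Appendix B. Proofs of the remaining lemmas for Theorem 1

### B.1 Proof of Lemma 1

Let $X$ be the data matrix, so that $\nabla\hat R_n=X^{\mathsf T}\mathsf L/\sqrt n+\mathsf P$.

At a zero with configuration in $\mathcal O$, the $C^1$ map $(X,\Theta)\mapsto\nabla\hat R_n$ is a submersion. Indeed, its component along $\bar\Theta$ is $g$, whose derivative is surjective. Its orthogonal component can be varied freely while fixing $\Theta$ and $X\bar\Theta$, because $Q\succ0$. Apply Sard's theorem to the projection of the zero set onto $X$, a $C^1$ map between manifolds of equal dimension. Almost surely, all these critical points are nondegenerate.

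Let $f(X,\Theta)$ be continuous, with compact support in $\{z\in\mathcal O,\ \nabla^2\hat R_n\succ0\}$. Let $\kappa_\sigma$ be the $\mathsf N(0,\sigma^2I)$ density. By the area formula,
$$
\sum_{\nabla\hat R_n(\Theta)=0}f(X,\Theta)=\lim_{\sigma\to0}\int f\,\det(\nabla^2\hat R_n)\,\kappa_\sigma(\nabla\hat R_n)\,d\Theta,
$$
and the convergence is bounded in $X$.

Take expectations and condition on $X\bar\Theta$. The kernel factors along and orthogonally to $\bar\Theta$. The first factor is $\kappa_\sigma(R^{-1/2}g)$. Multiplied by $dz$, it converges vaguely on $\mathcal O$ to $(\det R)^{k/2}\mathfrak s$.

The orthogonal part of the gradient is conditionally Gaussian, with mean $\Pi_{\mathsf T}\mathsf P$ and row covariance $Q/n$. Given that it vanishes, $X/\sqrt n$ has the law of $\Gamma$ in (3). The conditional expectation of $f\det(\nabla^2\hat R_n)$ times the second factor converges uniformly in $z$, since its Gaussian density and conditional law are continuous on $\mathcal O$.

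This proves the formula with the weight $f$ inserted, where
$$
\varrho(z)=d^{-dk/2}(\det R)^{k/2}\prod_{i=1}^n\frac{e^{-\bar v_i^{\mathsf T}R^{-1}\bar v_i/2}}{\det(2\pi R)^{1/2}}\cdot\frac{\exp\{-\frac n2\operatorname{Tr}(Q^{-1}\mathsf P^{\mathsf T}\Pi_{\mathsf T}\mathsf P)\}}{\det(2\pi Q/n)^{(d-p)/2}}.
$$
Both sides are Radon measures applied to $f$, so the identity extends to Borel indicators. Taking logarithms gives the stated limit of $\varrho$. ∎

### B.2 Proof of Lemma 2

**Proof of part 1.** Put $N=dk+np$ and $m=kp$. Let $E$ be the set of zeros of $g$ in the statement. For small $U$, it lies in a ball of radius $O(\sqrt n)$. On this ball, $\partial g$ and its Lipschitz constant are polynomially bounded in $n$.

By Cauchy–Binet, each point of $E$ has a set $I$ of $m$ coordinates with $|\det\partial_Ig|\ge a_n^mN^{-m/2}=e^{-o(n)}$. Fix the other coordinates. By Taylor's formula, the zeros with this property are $e^{-o(n)}$-separated, so there are at most $e^{o(n)}$ of them. The coarea formula gives
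$$
\mathfrak s(E)\le e^{o(n)}\sum_I\mathrm{Leb}(\operatorname{proj}_{I^c}E)\le e^{o(n)}\,\mathrm{Leb}\{z:\operatorname{dist}(z,E)\le1\}.
$$
Moving $z$ by distance one changes $\hat\xi$ by $O(n^{-1/2})$ in $\mathcal W_2$.

For bounded continuous $f$ and $\varepsilon>0$, Markov's inequality bounds the volume of $\{\mathbb E_{\hat\nu}f\ge\mathbb E_\nu f-\varepsilon,\ \mathbb E_{\hat\nu}|\bar v|^2\le C\}$ by
$$
e^{n(-\mathbb E_\nu f+(C+1)\varepsilon)}\prod_i\int e^{f(\bar v,w_i)-\varepsilon|\bar v|^2}d\bar v.
$$
By Jensen's inequality, its exponential rate is at most
$$
(C+1)\varepsilon-\mathbb E_\nu f+\log\int e^{f-\varepsilon|\bar v|^2}\,d\bar v\,\mathbb P_w(dw).
$$
By the Donsker–Varadhan formula, the infimum over $f$ is at most $h_\nu(\bar v\mid w)+(C+1)\varepsilon$. The same argument applies to $(t_j)$. Choose $\varepsilon$, then the two test functions, and then $U$.

**Proof of part 2.**

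*Step 1: Sampling.* Independently, draw $\bar v_i\sim\nu(\cdot\mid w_i)$. For each $j$, draw $t_{0j}'$ given $t_{0j}$ from an optimal coupling of $d^{-1}\sum_j\delta_{t_{0j}}$ with $\mu_0$, and then draw $t_j\sim\mu(\cdot\mid t_{0j}')$. The independent vectors $(t_j,t_{0j}')$ have average law $\mu$.

For each entry of $\mathsf e$, select a distinct index and a small closed ball on which its matrix lies in that entry. Draw this variable uniformly from the ball instead. Such indices exist almost surely, since the $w_i$ visit every neighborhood of each point of $\operatorname{supp}\mathbb P_w$ infinitely often.

By the law of large numbers, for almost every noise sequence, $\hat\xi\to\xi$ in $\mathcal W_2$ in probability. The same holds for $m_3$ when it is finite. The non-exceptional matrices lie in the required supports. Hence there are compact sets $E_n^0$, of probability tending to one, on which these properties hold uniformly.

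By convexity of relative entropy and the law of large numbers, the divergence of the sampling law from $\mathsf N(0,I_N)$ is at most
$$
n\Big(\mathrm{KL}(\nu_{\cdot|w}\|\mathsf N(0,I_p))+\frac1\alpha\mathrm{KL}(\mu_{\cdot|t_0}\|\mathsf N(0,I_k))+o(1)\Big).
$$
Since $|z|^2/n$ converges uniformly on $E_n^0$, inequality (1) gives $\mathrm{Leb}(E_n^0)\ge e^{n\mathsf h(\xi)-o(n)}$.

*Step 2: Solving the constraint.* For $A\in\mathbb R^{p\times k}$, the variation $\dot v_i=A^{\mathsf T}\bar v_i$, $\dot t_j=A^{\mathsf T}\bar t_j$ has norm $O(\sqrt n)|A|$. Viewing $M_0$ as an operator, it produces
$$
\dot g=M_0A+\begin{pmatrix}A^{\mathsf T}g\\0\end{pmatrix}.\tag{16}
$$
Thus $\sigma_{\min}(\partial g)\ge c/\sqrt n$ at every zero of $g$ whose pair is close to $\xi$.

To avoid moving large rows by a large amount, we truncate this variation. Let $\chi:\mathbb R^p\to[0,1]$ be smooth, compactly supported and equal to one on a large ball. Define $S_A$ by
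$$
v_i\mapsto v_i+\chi(\bar v_i)A^{\mathsf T}\bar v_i,\qquad t_j\mapsto t_j+\chi(\bar t_j)A^{\mathsf T}\bar t_j.
$$
For small $A$, this is a diffeomorphism that moves each row by $O(|A|)$ and has Jacobian $e^{O(n|A|)}$.

Take the ball large enough. By (16), the derivative of $A\mapsto g(S_Az)$ at zero is then close to $M_0$, uniformly on $E_n^0$ for large $n$. This derivative is uniformly Lipschitz in $A$, and $g\to0$ uniformly on $E_n^0$. The inverse function theorem gives, for each $z\in E_n^0$, a nondegenerate zero $A(z)$ with $|A(z)|<\delta_n$, for some $\delta_n\to0$. Put
$$
E_n=\{S_Az:\ z\in E_n^0,\ |A|\le\delta_n\}\cap\{g=0\}.
$$
All rows move by $o(1)$, so $E_n$ has the required adaptedness, moment and transversality properties.

*Step 3: Comparing the measures.* For each $|A|\le\delta_n$, a change of variables gives
$$
\mathfrak s(E_n)=\int\mathbf 1_{E_n}(S_Az)\,|\det\partial_zS_A|\,\delta(g(S_Az))\,dz.
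$$
Integrate over $|A|\le\delta_n$, and use the coarea formula to integrate in $A$ first. Each $z\in E_n^0$ contributes at least $e^{-O(n\delta_n)}/|\det\partial_Ag(S_Az)|\ge e^{-o(n)}$, from the zero $A(z)$. The ball $\{|A|\le\delta_n\}$ has volume at most one for large $n$. Hence $\mathfrak s(E_n)\ge e^{-o(n)}\mathrm{Leb}(E_n^0)$. ∎
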